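\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of a regularity theorem for\\
higher-order integrals of the calculus of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short elementary proof of the theorem of Sidi Ammi and
Torres on essential boundedness of the derivatives of minimizers
of autonomous higher-order integrals. It uses one family of test
functions and Fermat's rule in $\R^n$. The proof shows that the
growth hypothesis of the theorem, as stated, makes the integral
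unbounded from below, so that there are no minimizers. We therefore
also prove the regularity conclusion under weaker hypotheses,
which are satisfied by problems that have minimizers.
\end{abstract}


\section{Introduction and preliminaries}

Fix integers $m,n\ge1$ and a real function $\La(x^0,\ldots,x^m)$
of class $C^1$ on $(\R^n)^{m+1}$. We consider the autonomous
problem
\begin{equation}
\label{Pm}
I[x]=\int_a^b\La\bigl(x(t),\dot x(t),\ldots,x^{(m)}(t)\bigr)\,dt
\longrightarrow\min . \tag{$P_m$}
\end{equation}
We abbreviate $z=(x^0,\ldots,x^{m-1})$ and $w=x^m$, and write
$\La_z$, $\La_w$ for the partial gradients of $\La(z,w)$. The
space $W_m^p$ consists of the $C^{m-1}$ functions
$x:[a,b]\to\R^n$ with $x^{(m-1)}$ absolutely continuous and
$x^{(m)}\in L^p$. For such a function put
$\bar x=(x,\dot x,\ldots,x^{(m-1)})$. It is \emph{admissible} if
$\bar x(a)$ and $\bar x(b)$ have prescribed values. A
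\emph{minimizer} is an admissible $x\in W_m^m$ at which $I$ is
finite and takes its least value over the admissible functions
of $W_m^m$.

The regularity question is whether minimizers belong to
$W_m^\infty$, where the classical necessary conditions apply. For
$m=1$ the answer is positive under Tonelli's hypotheses of
convexity and coercivity \cite{CV85}. For $m=2$ it is negative:
even the Lavrentiev phenomenon can occur \cite{Sarychev}. Clarke
and Vinter \cite{CV90} showed, under Tonelli's hypotheses and for
every $m$, that $x^{(m)}$ is locally essentially bounded off a
closed null set, and gave conditions under which this set is
empty. Bernis, Bettiol and Mariconda \cite{BBM} proved boundedness
of $x^{(m)}$ for nonsmooth Lagrangians from a growth condition on
$\La$ and integrable bounds on its subgradients.

Sidi Ammi and Torres \cite[Theorem~4.1]{ST}, extending their work
on $m=2$ \cite{ST2}, assume neither convexity nor coercivity of
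$\La$, and impose growth on $|\La_w|$ instead. Their argument, the
only one we know for this theorem, reparameterizes the minimizer
by arc length, derives a generalized duBois-Reymond equation for
the transformed Lagrangian, and applies Gronwall's lemma. The
textbook derivation of the Euler--Lagrange equation is not a
substitute, because it needs a stronger domination hypothesis
(Remark~\ref{rem:tube}).

Our proof makes no variation of the minimizer. We observe that if
$I$ is bounded from below, then $\La(0,\cdot)$ decreases at most
linearly, and that the growth hypothesis of \cite{ST} forbids
this. The theorem and its corollary on the Lavrentiev phenomenon
follow at once. In particular the theorem holds vacuously, a fact
we have not seen recorded. The cause is the sign of one constant,
and we show separately that the regularity conclusion remains true
when this constant has either sign.

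The devices we use are classical. Periodically rescaled test
functions come from the theory of quasiconvexity
\cite{Morrey,Meyers}. Adding a penalty to find a point of small
gradient is the idea of Ekeland's principle \cite{Ekeland}; for
its connection with coercivity see \cite{CLW}. The proof of the
extension follows Tonelli's scheme of partial regularity and
continuation, carried over to higher order in \cite{CV90}. For
direct proofs of partial regularity when $m=1$, see
\cite{CKOPW,Ferriero}.


\section{Outline of the paper and hypotheses}

Section~\ref{sec:nec} and \S\ref{sec:reg} contain the whole proof
of the theorem of Sidi Ammi and Torres. The extension, which is
not needed for that proof, is in \S\ref{sec:ext}.

The hypotheses of \cite{ST} are the following. In the first, $x$
is the minimizer being studied and $1/m+1/m'=1$.

\begin{description}
\item[$(S_i)_{1\le i\le n}$] There are $\delta>0$ and a continuous
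$G\ge0$ such that $g(t)=G(t,\bar x(t),x^{(m)}(t))$ belongs to
$L^{m'}$ and, for $0\le k\le m$, the bound
$|\partial\La/\partial x_i^k|\le g(t)$ holds at the points
obtained from $(\bar x(t),x^{(m)}(t))$ by changing the coordinate
$x_i^k$ by at most $\delta$.

\item[$(H)$] There are $\alpha>0$ and $\beta>0$ such that, for all
$(x^0,\ldots,x^m)$,
\[
|\La_w(x^0,\ldots,x^m)|\ge\alpha\sum_{k=1}^m|x^k|+\beta .
\]
\end{description}

A further hypothesis $(S_0)$ concerns $\partial\La/\partial t$ and
is automatic for \eqref{Pm}. Condition $(H)$ is inequality (9) of
\cite{ST}. It is a requirement on the Lagrangian, and the
quantifier is written out in its second-order version
\cite[(4.1)]{ST2}. We use Euclidean norms; another choice would
only change the constants.

In \S\ref{sec:ext} we replace these hypotheses by two weaker ones.

\begin{description}
\item[$(S')$] The function $t\mapsto\La_z(\bar x(t),x^{(m)}(t))$
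is integrable on $[a,b]$.

\item[$(H')$] There are $\alpha>0$ and $R\ge0$ such that
$|\La_w(z,w)|\ge\alpha(|w|-R)$ for all $(z,w)$.
\end{description}

\begin{remark}
Conditions $(S_i)$ imply $(S')$. The inequality in $(H)$ implies
$(H')$ whatever the sign of $\beta$, and even if it is required
only for large $|w|$.
\end{remark}


\section{A necessary condition for a finite infimum}
\label{sec:nec}

The next result uses only the continuity of $\La$.

\begin{theorem}
\label{thm:nec}
If $I$ is bounded from below on the admissible functions of
$W_m^\infty$, then there is a constant $C$ such that
\begin{equation}
\label{eq:lin}
\La(0,w)\ge-C\,(2+|w|)\qquad\text{for all }w\in\R^n .
\end{equation}
\end{theorem}

\begin{proof}
Fix a smooth admissible $u$ that vanishes on an interval
$J=[t_0,t_0+\ell]\subset(a,b)$, $\ell>0$. Fix also a smooth
$\chi:[0,1]\to\R$ equal to $1$ on $[0,\frac12]$ and to $0$
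near $1$.

Given $w$, put $\theta=1/(2+|w|)$ and $\varphi=\chi y$, where
$y^{(m)}=w\one_{[0,\theta]}$ on $[0,1]$ and $\bar y(0)=0$. Then
$\bar\varphi(0)=\bar\varphi(1)=0$. Since
$|y^{(k)}|\le\theta|w|\le1$ for $k<m$, Leibniz's rule gives
\begin{equation}
\label{eq:phi}
\varphi^{(m)}=w\ \text{ on }(0,\theta),\qquad
|\varphi^{(m)}|\le\rho\ \text{ on }(\theta,1),
\end{equation}
with $\rho$ independent of $w$. Extend $\varphi$ with period $1$.
For $\varepsilon=\ell,\ell/2,\ell/3,\ldots$ the function
\begin{equation}
\label{eq:ueps}
u_\varepsilon(t)=u(t)+\varepsilon^m
\varphi\Bigl(\frac{t-t_0}{\varepsilon}\Bigr)\one_J(t)
\end{equation}
is admissible and belongs to $W_m^\infty$, and
$\bar u_\varepsilon\to\bar u$ uniformly as $\varepsilon\to0$. By
\eqref{eq:phi}, $u_\varepsilon^{(m)}=w$ on a subset of $J$ of
measure $\theta\ell$, and $|u_\varepsilon^{(m)}|\le\rho$ a.e.\ on
the rest of $J$. As $\bar u=0$ on $J$,
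\[
\limsup_{\varepsilon\to0}I[u_\varepsilon]\le
\int_{[a,b]\setminus J}\La(\bar u,u^{(m)})\,dt
+\ell\max_{|v|\le\rho}|\La(0,v)|
+\ell\,\frac{\La(0,w)}{2+|w|}.
\]
The left side has a lower bound independent of $w$, and the first
two terms on the right do not depend on $w$. This gives
\eqref{eq:lin}.
\end{proof}


\section{Main results}

We deduce the theorem of \cite{ST} in \S\ref{sec:reg} and weaken
its hypotheses in \S\ref{sec:ext}.

\subsection{Regularity for autonomous problems}
\label{sec:reg}

The following statements contain Theorem~4.1 and Corollary~4.2 of
\cite{ST}. Conditions $(S_i)$ are not needed.

\begin{theorem}
\label{thm:main}
Assume $(H)$. Then every minimizer $x\in W_m^m$ of \eqref{Pm}
belongs to $W_m^\infty$. More precisely, $I$ is unbounded from
below on the admissible functions of $W_m^\infty$, so the set of
minimizers is empty.
\end{theorem}

\begin{corollary}
Under $(H)$ there is no Lavrentiev gap: the infima of $I$ over the
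admissible functions of $W_m^m$ and of $W_m^\infty$ coincide, both
being $-\infty$.
\end{corollary}

\begin{proof}[Proof of the theorem and the corollary]
Suppose $I$ is bounded from below on the admissible functions of
$W_m^\infty$. By \eqref{eq:lin}, the function
$\La(0,w)+\frac\alpha2|w|^2$ tends to $+\infty$ with $|w|$, so it
has a minimum point $v$. There $\La_w(0,v)=-\alpha v$, and $(H)$
gives
\[
\alpha|v|+\beta\le|\La_w(0,v)|=\alpha|v| ,
\]
contrary to $\beta>0$. Both statements follow, since
$W_m^\infty\subset W_m^m$.
\end{proof}


\subsection{Regularity under weaker hypotheses}
\label{sec:ext}

The contradiction above depends on $\beta>0$. Without this
restriction minimizers may exist, and they have the regularity
asserted in \cite{ST}.

\begin{theorem}
\label{thm:ext}
Assume $(H')$. Then every minimizer $x\in W_m^m$ of \eqref{Pm}
that satisfies $(S')$ belongs to $W_m^\infty$. In particular, if
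such a minimizer exists, there is no Lavrentiev gap.
\end{theorem}

\begin{example}
Let $m=2$ and $\La(z,w)=A(z)|w|^2+V(z)$, with $A\ge1$ and $V\ge0$
of class $C^1$. Minimizers exist by Tonelli's theorem, $(H')$
holds with $R=0$, and $(S')$ holds for every $x\in W_2^2$.
Theorem~\ref{thm:ext} also covers the scalar Lagrangian
$\alpha w^2+\beta w$ of \cite[Example~4.1]{ST2}. That Lagrangian
does not satisfy $(H)$, since its derivative vanishes at
$w=-\beta/(2\alpha)$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
\emph{Step 1: with $\mu(z)=\min_{|v|\le2R}\La(z,v)$, we have}
\begin{equation}
\label{eq:coer}
\La(z,w)\ge\mu(z)+\frac\alpha8(|w|-R)^2
\qquad\text{whenever }|w|\ge R .
\end{equation}

Let $D$ be the set of $z$ for which $\La(z,w)/(2+|w|)$ is bounded
from below in $w$. The construction of Section~\ref{sec:nec} shows
that $D$ is dense. Indeed, suppose that an open ball $U$ misses
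$D$. Take a smooth admissible $u$ which, on some compact interval
$J\subset(a,b)$ of positive length, is a polynomial of degree less
than $m$ with $\bar u(J)\subset U$. Given $\Lambda>0$, continuity
and compactness let us split $J$ into finitely many intervals
$J_j$ and choose vectors $w_j$ with
$\La(\bar u(t),w_j)\le-\Lambda(2+|w_j|)$ on $J_j$. Perturbing $u$
as in \eqref{eq:ueps} on each $J_j$, with $w=w_j$, gives
$\limsup I[u_\varepsilon]\le C-\Lambda|J|$, where $C$ is
independent of $\Lambda$. For large $\Lambda$ this contradicts the
minimality of $x$.

Both sides of \eqref{eq:coer} are continuous in $z$, so we may
assume $z\in D$. For $\lambda>0$ and $w\in\R^n$, the function
$\La(z,\cdot)+\frac\lambda2|\cdot-w|^2$ then has a minimum point
$v$, and $(H')$ gives
\[
\alpha(|v|-R)\le\lambda|v-w| .
\]
For $w=0$ and $\lambda\le\alpha/2$ this forces $|v|\le2R$. Hence
$\La(z,\cdot)+\frac\lambda2|\cdot|^2\ge\mu(z)$, and letting
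$\lambda\to0$ we get $\La(z,\cdot)\ge\mu(z)$. For general $w$ and
$\lambda=\alpha$ it forces $|w|-R\le2|v-w|$. Now \eqref{eq:coer}
follows from $\La(z,w)\ge\La(z,v)+\frac\alpha2|v-w|^2$.

\medskip
\emph{Step 2: for each $M>0$ there is $h>0$ such that $x^{(m)}$ is
essentially bounded on every compact interval $J\subset[a,b]$ with}
\begin{equation}
\label{eq:mean}
0<|J|\le h,\qquad\int_J|x^{(m)}|\,dt\le M|J| .
\end{equation}

We remove the large values of $x^{(m)}$ and restore the boundary
conditions by a correction on a set where $x^{(m)}$ is small. Let
$\mathcal P$ be the space of $\R^n$-valued polynomials of degree
less than $m$, with norm $\|q\|=\max_J|q|$. By equivalence of
norms and scaling, there is $\kappa>0$, independent of $J$, such
that $\int_J|q|^2\ge2\kappa|J|\,\|q\|^2$ on $\mathcal P$. For a
number $N>M/\kappa$ to be fixed below, put
\[
E=\{t\in J:|x^{(m)}|\le M/\kappa\},\quad
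B=\{t\in J:|x^{(m)}|>N\},\quad
\eta=\int_B|x^{(m)}| .
\]
By \eqref{eq:mean}, $|J\setminus E|\le\kappa|J|$, so
$\int_E|q|^2\ge\kappa|J|\,\|q\|^2$ on $\mathcal P$. Thus
$\int_Eq\cdot r$ is an inner product on $\mathcal P$, and some
$q\in\mathcal P$ satisfies $\int_Eq\cdot r=\int_Bx^{(m)}\cdot r$
for all $r\in\mathcal P$. Taking $r=q$ gives
\begin{equation}
\label{eq:q}
\|q\|\le\frac{\eta}{\kappa|J|}\le\frac M\kappa .
\end{equation}
Define $y\in W_m^m$ by
\[
\bar y(a)=\bar x(a),\qquad
y^{(m)}=x^{(m)}-x^{(m)}\one_B+q\one_E .
\]
The difference $y^{(m)}-x^{(m)}$ vanishes outside $J$, is
orthogonal to $\mathcal P$, and has $L^1$ norm at most
$(1+1/\kappa)\eta$. By Taylor's formula, $y$ is admissible, $y=x$
outside $J$, and $|\bar y-\bar x|\le c\eta$, with $c$ independent
of $J$ and $N$. Since $\eta\le\|x^{(m)}\|_{L^1}$, the values of
$\bar x$ and $\bar y$ lie in a closed ball $Z$ that is also
independent of $J$ and $N$.

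Let $K(s)$ be the maximum of $|\nabla\La|$ on
$Z\times\{|w|\le s\}$, and put $K_0=K(2M/\kappa)/\kappa$. By
\eqref{eq:coer} we can fix $N>M/\kappa$ so that
\[
\La(z',0)-\La(z,w)\le-(K_0+2)|w|
\qquad\text{for }z,z'\in Z,\ |w|>N .
\]
Then fix $h>0$ with $cK(N)h\le1$. The contribution of $B$ to
$I[y]-I[x]$ is at most $-(K_0+2)\eta$. On $J\setminus B$,
replacing $\bar x$ by $\bar y$ adds at most
$K(N)c\eta|J|\le\eta$. On $E$, subsequently replacing $x^{(m)}$ by
$x^{(m)}+q$ adds at most $K_0\eta$, by \eqref{eq:q}. Therefore
\[
0\le I[y]-I[x]\le-\eta .
\]
So $\eta=0$, that is, $|x^{(m)}|\le N$ a.e.\ on $J$.

\medskip
\emph{Step 3: continuation.}
Let $\Omega$ be the open set of points of $(a,b)$ near which
$x^{(m)}$ is essentially bounded. By Step~2 it contains the
Lebesgue points of $|x^{(m)}|$ in $(a,b)$, so it is not empty. Let
$(t_0,t_1)$ be a component of $\Omega$. Put
\[
p_k(t)=\frac{\partial\La}{\partial x^k}(\bar x(t),x^{(m)}(t)),
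\qquad
\Phi(t)=\sum_{k=0}^{m-1}\int_t^b
\frac{(s-t)^{m-k-1}}{(m-k-1)!}\,p_k(s)\,ds .
\]
By $(S')$, $\Phi$ is bounded on $[a,b]$. If
$\psi\in C_c^\infty((t_0,t_1);\R^n)$, then $x^{(m)}$ is
essentially bounded on the support of $\psi$, so we may
differentiate $I[x+\varepsilon\psi]$ under the integral sign at
$\varepsilon=0$. With Taylor's formula and Fubini's theorem this
yields
\begin{equation}
\label{eq:EL}
0=\int_a^b\sum_{k=0}^mp_k\cdot\psi^{(k)}\,dt
=\int_a^b(p_m+\Phi)\cdot\psi^{(m)}\,dt .
\end{equation}
Hence $p_m+\Phi$ agrees a.e.\ on $(t_0,t_1)$ with a polynomial,
and $p_m$ is essentially bounded there. By $(H')$, there is $M$
with $|x^{(m)}|\le M-1$ a.e.\ on $(t_0,t_1)$.

Let $h$ correspond to this $M$ in Step~2. If $t_1<b$, choose
$s\in(t_0,t_1)$ with $t_1-s<h$. For $s'>t_1$ close enough to
$t_1$, the interval $[s,s']$ satisfies \eqref{eq:mean}. Then
$t_1\in\Omega$, which is impossible. Thus $t_1=b$, and in the same
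way $t_0=a$. Hence $x\in W_m^\infty$.
\end{proof}

\begin{remark}
\label{rem:tube}
Suppose that the bounds in $(S_i)$ hold when all coordinates are
changed simultaneously by at most $\delta$. Then dominated
convergence gives \eqref{eq:EL} on all of $(a,b)$, so $p_m$ is
essentially bounded. In this case Steps~1 and~2 can be omitted,
and the inequality in $(H)$ or $(H')$ is needed only along $x$.
This is the classical argument. It does not apply directly under
$(S_i)$, which controls one coordinate at a time, because a
variation $x+\varepsilon\psi$ moves $x,\dot x,\ldots,x^{(m)}$
together.
\end{remark}


\section{Conclusions}

The regularity theorem of \cite{ST} and its corollary follow from
the linear lower bound \eqref{eq:lin} and one minimization in
$\R^n$. No reparameterization, duBois-Reymond equation, Gronwall
estimate or domination hypothesis is required. The argument also
shows that $(H)$ excludes minimizers. Condition $(H')$ allows
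them, and it gives essential boundedness of $x^{(m)}$ whenever the
lower-order partial derivatives of the Lagrangian are integrable
along the minimizer.


\end{document}
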